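# Depth Separation under Every Logconcave Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-layer neural networks can be exponentially more efficient than two-layer networks, but the known proofs are each tied to a particular input distribution. Is there a well-behaved distribution under which the extra layer does not help? We settle this question for logconcave inputs. A single three-layer ReLU network of polynomial size requires $n^{\Omega(n)}$ units in two layers under *every* isotropic logconcave distribution on $\mathbb R^n$. The two-layer network may have unbounded weights and a different, arbitrary activation at each unit. The bound extends to mixtures of logconcave distributions, to arbitrary inputs of polynomial second moment perturbed by small Gaussian noise, and to units that compute any function of $k$ linear forms. Its dependence on the frequency of the target is optimal. For general logconcave distributions of polynomial scale, a superpolynomial separation exists exactly when the covariance has unboundedly many eigenvalues of at least inverse polynomial size. For logconcave product distributions and their convolutions with arbitrary distributions, we also obtain an exponential separation at the optimal Lipschitz constant $O(\sqrt n)$.

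## 1 Introduction

A network with one hidden layer can approximate any continuous function on a compact set [5], but it may need to be very wide. Eldan and Shamir [7] showed that a second hidden layer can reduce the width from exponential to polynomial in the dimension. They measure error under a heavy-tailed distribution built for their Fourier argument. Later separations use a product of spheres [6], the Gaussian [4], or a cube [1].

Approximation error depends on the input distribution, and hardness does not transfer between distributions. A target can be exponentially hard under one product distribution and easy under another on the same cube [1]. When weights are unbounded, even closeness in total variation gives no direct comparison, since an approximating network may be enormous on a set of small probability. The known results therefore leave a basic question open. Is depth separation a feature of a few special distributions, or does it hold under all well-behaved ones?

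We show that it holds under every isotropic logconcave distribution, with the same target for all of them. The proof is local. Such a distribution dominates a mixture of uniform distributions on small balls, with total mass close to one. The restrictions of a two-layer network to these balls have their low-degree parts in one common space of small dimension. The restrictions of our target are nearly orthogonal to each other, so no small space captures them.

### 1.1 Two-layer networks and ridge functions

A **$k$-ridge function** on $\mathbb R^n$ has the form $x\mapsto\sigma(Ax)$, where $A\in\mathbb R^{k\times n}$ and $\sigma:\mathbb R^k\to\mathbb R$ is Borel and bounded on bounded sets. For $m\ge1$, let $\mathcal R_{m,k}$ be the set of sums

$$g(x)=\sum_{j=1}^m\sigma_j(A_jx).$$

Biases and output weights are absorbed into the $\sigma_j$. Thus $\mathcal R_{m,1}$ contains every two-layer (one-hidden-layer) network with $m$ units and locally bounded activations. The class $\mathcal R_{m,k}$ contains every sum of $m$ networks of any depth whose first layers have width at most $k$. A three-layer network has two hidden layers and a linear output.

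The **error** of $g$ on a target $f$ under $D$ is $\mathbb E_{x\sim D}(f(x)-g(x))^2$. A distribution is **logconcave** if it has a logconcave density on the affine hull of its support, and **isotropic** if it has mean zero and identity covariance. We write $|x|$ for the Euclidean norm.

### 1.2 Main result

Our target is the radial function

$$f_\lambda(x)=\cos(\lambda|x|^2).$$

**Theorem 1.1.** *There is an absolute constant $c>0$ such that the following holds. Let $1\le k<s\le n$, $\lambda,R\ge1$, $0<\kappa\le1$ and $0<\epsilon\le1/2$. Let $D$ be a distribution on $\mathbb R^n$ with $\mathbb E_D|x|^2\le R^2$.*

*(a) There is a three-layer ReLU network $N:\mathbb R^n\to[-1,1]$ with error at most $\epsilon$ on $f_\lambda$. It depends only on $n,\lambda,R,\epsilon$, and its size and weights are $\mathrm{poly}(n,\lambda,R,1/\epsilon)$.*

*(b) Suppose $D$ is logconcave with at least $s$ covariance eigenvalues that are $\ge\kappa^2$, or is any mixture of such distributions. If*

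$$1\le m\le\lambda^{s-k}\left(\frac{c\,\epsilon\kappa}{Rn}\right)^{8s},$$

*then every $g\in\mathcal R_{m,k}$ has error at least $1/2-\epsilon$ on $f_\lambda$. The zero function has error at most $1/2+\epsilon$.*

*(c) If $D$ is supported on $\{|x|\le R\}$, then some $g\in\mathcal R_{m,k}$ with $m\le(24\lambda R^2/\epsilon)^{n-k}$ has error at most $\epsilon$ on $f_\lambda$.*

For isotropic inputs take $s=n$, $\kappa=1$, $R=\sqrt n$, $\epsilon=1/100$ and $\lambda=n^{14}$. By the triangle inequality, for large $n$ every two-layer network with at most $n^n$ units has error at least $(0.7-0.1)^2>1/3$ on $N$. A larger polynomial $\lambda$ gives the same conclusion when each unit is an arbitrary function of $0.99n$ linear forms.

Mixtures need not be finite. So part (b) covers $y+z$, where $y$ is any random vector with polynomial second moment and $z$ is independent Gaussian noise of inverse polynomial variance.

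Part (c) shows that the exponent of $\lambda$ is optimal. For the uniform distribution on any fixed convex body, the number of units needed for error $1/4$ is $\Theta(\lambda^{n-k})$ as $\lambda\to\infty$.

The theorem also identifies the logconcave distributions under which depth helps.

**Corollary 1.2.** *Let $D_n$ be logconcave on $\mathbb R^n$ with $\mathbb E|x|^2\le\mathrm{poly}(n)$. For $a>0$, let $s_n(a)$ be the number of covariance eigenvalues that are at least $n^{-a}$.*

*(i) For every $a$ there are three-layer ReLU networks $N_n:\mathbb R^n\to[-1,1]$ of polynomial size and weights such that, whenever $s_n(a)\ge2$, a two-layer network needs more than $n^{s_n(a)}$ units to reach error $1/3$ on $N_n$.*

*(ii) If $\sup_n s_n(a)<\infty$ for every $a$, then every sequence of $\mathrm{poly}(n)$-Lipschitz functions $\mathbb R^n\to[-1,1]$ can be approximated to any inverse polynomial error by two-layer ReLU networks of polynomial size.*

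Constant-depth ReLU networks of polynomial size and weights are $\mathrm{poly}(n)$-Lipschitz. Hence, for bounded targets of this kind, a superpolynomial separation exists if and only if $s_n(a)$ is unbounded for some $a$.

When the input contains independent noise in each coordinate, a much smaller target suffices. Let $\tau(t)=8\,\mathrm{dist}(t,\tfrac14\mathbb Z)$, a triangle wave with values in $[0,1]$, and put

$$h(x)=\cos\Big(\pi\sum_{i=1}^n\tau(x_i)\Big).$$

**Theorem 1.3.** *Let $x=y+z$, where $z$ has independent logconcave coordinates of variance at least $1$, and $y$ is any random vector independent of $z$. The function $h$ is $8\pi\sqrt n$-Lipschitz, and every $g\in\mathcal R_{m,1}$ satisfies*

$$\mathbb E(h-g)^2\ge\frac12-m(n+1)\left(\frac34\right)^n,\qquad\text{while}\qquad\mathbb E h^2\le\frac12+2^{-n}.$$

*If $y=0$ and $z$ is isotropic, a three-layer ReLU network with $O(n\log n)$ units approximates $h$ to any fixed error.*

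The order $\sqrt n$ cannot be lowered, even for Gaussian inputs (Remark 5.2). All our bounds concern squared error. We have not optimized the polynomial in Theorem 1.1, and we do not know whether Lipschitz constant $O(\sqrt n)$ suffices for every isotropic logconcave distribution.

### 1.3 Related work

The separation of Eldan and Shamir [7] allows unbounded weights, but it needs a density whose square root has compactly supported Fourier transform. Venturi et al. [20] extended the method to targets that are plane waves on each orthant, again under heavy-tailed inputs. The target of Theorem 1.3 is a periodic function of that type. Daniely [6] proved an $n^{\Omega(n)}$ bound on a product of spheres. Safran, Reichman and Valiant [17] obtained a separation with constant Lipschitz parameter under a particular distribution on the unit ball. Both results assume exponentially bounded weights. Separations between larger depths appear in [16, 19].

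The closest results are recent. Bortolotto, Ganacim and Oliveira [4] prove a separation under the Gaussian measure. The paper [1] proves exponential separations without weight restrictions under a specially chosen product distribution and under the uniform distribution on a cube, the latter against arbitrary square-integrable ridge functions. We do not claim the Gaussian or the cube as new cases. To our knowledge, no superpolynomial separation between two and three layers with unrestricted weights was known for all isotropic logconcave distributions, or even for all isotropic logconcave product distributions.

In fixed dimension, approximation by ridge functions on a ball is a classical subject; see [15]. Its compatibility with polynomial projections goes back to Logan and Shepp [10] and Petrushev [14]. Maiorov [12] found the optimal rates for Sobolev classes, and Geuchen et al. [8] treat $k$-ridge functions. Oskolkov [13] and Konovalov, Leviatan and Maiorov [9] proved lower bounds for radial targets on a centered ball. We need bounds on small balls far from the origin, with explicit dependence on the dimension.

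We use two further ideas from earlier work. Barron [3] showed by orthogonality that a fixed low-dimensional space cannot approximate many different waves. Song, Vempala, Wilmes and Xie [18] controlled periodic functions under an arbitrary unimodal density by summing the variation of the density over periods. We use that estimate in Section 5.

### 1.4 Proof ideas

With bounded weights, one can replace each unit by a polynomial and add up the errors. With unbounded weights this fails, because huge units may nearly cancel. We instead apply one linear operator to the whole network. On a ball, orthogonal projection onto polynomials of degree at most $d$ sends a $k$-ridge function *exactly* to a polynomial in the same $k$ linear forms. So the projected network lies in a space of dimension at most $m(d+1)^k$.

Translating the ball changes the activations but not the linear forms. The space is therefore the same for all balls of a given radius. The target behaves differently. On the ball with center $z$ and radius $r$,

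$$f_\lambda(z+ru)=\cos\big(\lambda r^2|u|^2+2\lambda r\,z\cdot u+\lambda|z|^2\big).$$

This is a wave whose frequency $2\lambda rz$ moves with the center. Ignoring factors independent of $\lambda$, we get $\lambda^n$ nearly orthogonal functions, each close to a polynomial of degree about $\lambda$. Comparing dimensions gives $m\lambda^k\gtrsim\lambda^n$.

Finally, we bound the input distribution *from below* by a mixture of such balls. Squared error is nonnegative, so the remaining mass can be discarded however large the network is there.

## 2 The local dimension of two-layer networks

Let $B^s$ be the unit ball of $\mathbb R^s$, let $v_s$ be its volume, and let $U$ be uniform on it. Norms and inner products on $B^s$ refer to the law of $U$. Let $P_d$ be the orthogonal projection onto polynomials of total degree at most $d$.

The first lemma is the classical projection property. Its dimension bound does not involve the activations or the angles between the units.

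**Lemma 2.1.** *Let $A_1,\dots,A_m\in\mathbb R^{k\times s}$ with $k<s$. There is a space $V$ of polynomials of degree at most $d$, with $\dim V\le m(d+1)^k$, such that $P_dg\in V$ for every $g(u)=\sum_j\sigma_j(A_ju)$.*

The second says that a wave with a well-spread frequency has small correlation with any fixed function.

**Lemma 2.2.** *Let $W\in\mathbb R^s$ be a random vector with density at most $\rho$. For every complex-valued $\psi\in L^2(B^s)$,*

$$\mathbb E_W\big|\mathbb E_U\,\psi(U)e^{iW\cdot U}\big|^2\le\frac{(2\pi)^s\rho}{v_s}\|\psi\|^2 .$$

## 3 From balls to logconcave distributions

Together, these lemmas give a lower bound on every ball that is neither too small nor too far away. The ball may lie in a proper affine subspace.

**Lemma 3.1.** *Let $1\le k<s\le n$, $\lambda,R\ge1$, $0<r\le1$, $0<\epsilon\le1/2$ and $\beta\in\mathbb R$. Let $x$ be uniform on an $s$-dimensional Euclidean ball in $\mathbb R^n$ with radius $r$ and center of norm at most $R$. If*

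$$1\le m\le\lambda^{s-k}\left(\frac{\epsilon r}{16Rs}\right)^{3s},$$

*then every $g\in\mathcal R_{m,k}$ satisfies $\mathbb E\big(\cos(\lambda|x|^2+\beta)-g(x)\big)^2\ge1/2-\epsilon$.*

Logconcavity enters the proof of Theorem 1.1 only through the next lemma.

**Lemma 3.2.** *There is an absolute constant $0<c_0\le1$ with the following property. Let $X\in\mathbb R^\ell$ be isotropic and logconcave, and let $0<\eta<1$. There is $\delta\in(0,1)$ such that, for every Borel $G\ge0$ and every $|v|\le c_0\eta/\ell$,*

$$\mathbb E\,G(X)\ge(1-\eta)\,\mathbb E\,G\big((1-\delta)X+v\big).$$

*Sketch of proof of Theorem 1.1(b).* For isotropic $D$, apply Lemma 3.2 to $G=(f_\lambda-g)^2$ and average over $v$ in a small ball. The right side becomes the average error over balls with random centers. Most centers have moderate norm, and Lemma 3.1 applies to each of those balls. General covariances and mixtures are handled in Section 4.3.

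### 3.1 Other input distributions

Lemma 3.1 applies whenever a distribution dominates a mixture of balls. For example, let $p$ be any continuous density and put $q_r(z)=\min_{|y-z|\le r}p(y)$. Then $p$ is at least the convolution of $q_r$ with the uniform density on a ball of radius $r$. By monotone convergence, $\int_{|z|\le R}q_r\to1$ as $r\to0$ and $R\to\infty$. So under every fixed continuous density, reaching any fixed error below $1/2$ on $f_\lambda$ requires $\Omega(\lambda^{n-k})$ units as $\lambda\to\infty$. Logconcavity is what makes polynomial $\lambda$ sufficient as $n$ grows.

## 4 Complete proof of Theorem 1.1

### 4.1 Projections and waves

*Proof of Lemma 2.1.* By linearity it suffices to treat one matrix $A$ and then add the resulting spaces. Rotate coordinates so that $u=(a,b)$, where $a$ consists of the at most $k$ coordinates in the row space of $A$. Let $E$ denote conditional expectation given $a$.

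Given $a$, the vector $b$ is uniform on a centered ball of radius $\sqrt{1-|a|^2}$. Hence, for multi-indices $\mu,\nu$,

$$E(a^\mu b^\nu)=c_\nu\,a^\mu(1-|a|^2)^{|\nu|/2},$$

where $|\nu|=\sum_i\nu_i$, and $c_\nu=0$ unless every $\nu_i$ is even. So $E$ preserves the polynomials of degree at most $d$. Since $E$ is self-adjoint, it also preserves their orthogonal complement, and so it commutes with $P_d$.

If $g$ depends only on $a$, then $P_dg=P_dEg=EP_dg$. This is a polynomial in $a$ of degree at most $d$. Such polynomials form a space of dimension at most $(d+1)^k$. ∎

*Proof of Lemma 2.2.* Bound the density by $\rho$ and apply Plancherel's theorem. The left side is at most

$$\frac{\rho}{v_s^2}\int_{\mathbb R^s}\Big|\int_{B^s}\psi(u)e^{iw\cdot u}\,du\Big|^2dw=\frac{\rho(2\pi)^s}{v_s^2}\int_{B^s}|\psi(u)|^2\,du=\frac{(2\pi)^s\rho}{v_s}\|\psi\|^2.\qquad∎$$

We also need a Taylor estimate. Let $\Lambda\ge1$ and $J=\lceil11\Lambda/\epsilon\rceil$, and let $T$ be the Taylor polynomial of $t\mapsto\cos(t+\beta)$ of degree $J-1$ at zero. For $|t|\le2\Lambda$ the remainder is at most $(2\Lambda)^J/J!\le(2e\Lambda/J)^J\le2^{-J}$. Thus

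$$\big(\cos(t+\beta)-T(t)\big)^2\le\frac{\epsilon}{11}\quad\text{for }|t|\le2\Lambda,\qquad\text{and}\qquad2J-1\le\frac{24\Lambda}{\epsilon}.\tag{4.1}$$

*Proof of Lemma 3.1.* Write the ball as $\{z+Qy:y\in\mathbb R^s,\ |y|\le r\}$, where $|z|\le R$ and $Q$ has orthonormal columns. Let $f(x)=\cos(\lambda|x|^2+\beta)$ and $g(x)=\sum_j\sigma_j(A_jx)$.

We first pass to smaller balls with random centers. Put $\delta=\epsilon/(4s)$, and let $C$ be uniform on $(1-\delta)rB^s$ and independent of $U$. The vector $C+\delta rU$ lies in $rB^s$, and its density is at most $(1-\delta)^{-s}$ times the uniform density there. Define

$$F_C(u)=f\big(z+Q(C+\delta ru)\big),\qquad g_C(u)=g\big(z+Q(C+\delta ru)\big).$$

Since $(1-\delta)^s\ge1-\epsilon/4$,

$$\mathbb E(f-g)^2\ge(1-\epsilon/4)\,\mathbb E_C\|F_C-g_C\|^2.\tag{4.2}$$

Expanding the square in the phase gives

$$F_C(u)=\cos\big(\alpha|u|^2+W\cdot u+\beta_C\big),\qquad\alpha=\lambda\delta^2r^2,\quad W=2\lambda\delta r\,(Q^{\mathsf T}z+C),$$

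where $\beta_C$ does not depend on $u$. Both $\alpha$ and $|W|$ are at most $\Lambda:=\lambda R$. Take $J$ as in (4.1) and $d=2J-2$. Then $F_C$ is within squared distance $\epsilon/11$ of a polynomial of degree at most $d$, so

$$\|P_dF_C\|^2\ge\|F_C\|^2-\epsilon/11.$$

For every $C$, the function $g_C$ is a sum of $k$-ridge functions with the same matrices $A_1Q,\dots,A_mQ$. Lemma 2.1 gives a space $V$, independent of $C$, that contains every $P_dg_C$ and has dimension at most

$$M:=m(24\lambda R/\epsilon)^k.$$

Let $\Pi$ be the orthogonal projection onto $V$. Since $\Pi P_d=\Pi$,

$$\|F_C-g_C\|^2\ge\|P_dF_C-P_dg_C\|^2\ge\|P_dF_C\|^2-\|\Pi F_C\|^2\ge\|F_C\|^2-\frac{\epsilon}{11}-\|\Pi F_C\|^2.\tag{4.3}$$

We now average over $C$. The vector $W$ is uniform on a ball of radius $2\lambda\delta(1-\delta)r^2\ge\lambda\delta r^2$, so its density is at most $\rho=v_s^{-1}(\lambda\delta r^2)^{-s}$. The cube inscribed in $B^s$ gives $v_s\ge(2/\sqrt s)^s$. Therefore

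$$\frac{(2\pi)^s\rho}{v_s}\le\gamma:=\left(\frac{2\pi s^2}{\lambda\epsilon r^2}\right)^s.$$

For each element $p$ of a real orthonormal basis of $V$,

$$|\langle F_C,p\rangle|\le\big|\mathbb E_U\,p(U)e^{i\alpha|U|^2}e^{iW\cdot U}\big|.$$

Applying Lemma 2.2 and summing over the basis yields $\mathbb E_C\|\Pi F_C\|^2\le M\gamma$. Similarly,

$$\|F_C\|^2\ge\tfrac12-\tfrac12\big|\mathbb E_U\,e^{2i\alpha|U|^2}e^{2iW\cdot U}\big|.$$

The vector $2W$ also has density at most $\rho$. So Lemma 2.2 and Cauchy–Schwarz give $\mathbb E_C\|F_C\|^2\ge(1-\sqrt\gamma)/2$.

By the hypothesis on $m$, and because $2\pi/16^3\le1/24^2$,

$$\gamma\le M\gamma\le\left(\frac{24R}{\epsilon}\right)^k\left(\frac{2\pi\epsilon^2r}{16^3R^3s}\right)^s\le\left(\frac{\epsilon}{24R}\right)^{2s-k}\le\left(\frac{\epsilon}{24}\right)^2.$$

The expectation of the right side of (4.3) is thus at least

$$\frac12-\frac{\epsilon}{48}-\frac{\epsilon}{11}-\frac{\epsilon^2}{576}\ge\frac12-\frac\epsilon2.$$

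Substituting in (4.2) proves the lemma. ∎

### 4.2 Balls beneath a logconcave density

*Proof of Lemma 3.2.* Let $p$ be the density of $X$. We use the following consequence of Lovász and Vempala [11, Theorem 5.14]. There is an absolute constant $K>0$ such that every isotropic logconcave density on $\mathbb R^\ell$ satisfies

$$p(y)\ge e^{-K\ell}\sup p\qquad\text{whenever }|y|\le1/9.$$

Set $\delta=\eta/((K+1)\ell)$ and $c_0=1/(9(K+1))$, so that $|v/\delta|\le1/9$. By logconcavity,

$$p\big((1-\delta)x+v\big)\ge p(x)^{1-\delta}p(v/\delta)^\delta\ge e^{-K\ell\delta}p(x)$$

for every $x$. The substitution $y=(1-\delta)x+v$ now gives

$$\int G(y)p(y)\,dy\ge(1-\delta)^\ell e^{-K\ell\delta}\int G\big((1-\delta)x+v\big)p(x)\,dx.$$

The factor in front is at least $1-(K+1)\ell\delta=1-\eta$. ∎

### 4.3 Proof of the main theorem and corollary

*Proof of Theorem 1.1(b).* Put $\eta=\epsilon/2$ and $r=c_0\eta\kappa/n$. Consider one logconcave component $D'$ of the mixture, and let $R_1^2=\mathbb E_{D'}|x|^2$. Write a sample from $D'$ as $\mu+TX$, where $X$ is isotropic and logconcave in $\mathbb R^\ell$ with $s\le\ell\le n$, and $T$ has at least $s$ singular values $\ge\kappa$.

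Let $Y$ be independent of $X$ and uniform on the centered ball of radius $r$ in the span of the top $s$ left singular vectors of $T$. Every value of $Y$ equals $Tv$ for some $|v|\le r/\kappa\le c_0\eta/\ell$. Lemma 3.2 therefore gives

$$\mathbb E_{D'}(f_\lambda-g)^2\ge(1-\eta)\,\mathbb E\big(f_\lambda(Z+Y)-g(Z+Y)\big)^2,\qquad Z=\mu+(1-\delta)TX.$$

Since $\mathbb E|Z|^2\le R_1^2$, we have $|Z|\le R/\sqrt\eta$ with probability at least $1-\eta R_1^2/R^2$. For each such $Z$, apply Lemma 3.1 with accuracy $\eta$, radius $r$ and center bound $R/\sqrt\eta$. Its hypothesis holds because

$$\left(\frac{c_0\eta^{5/2}\kappa}{16Rns}\right)^{3s}\ge\left(\frac{c\,\epsilon\kappa}{Rn}\right)^{8s}$$

for a small enough absolute constant $c$. We conclude that

$$\mathbb E_{D'}(f_\lambda-g)^2\ge(1-\eta)\left(\frac12-\eta\right)\left(1-\frac{\eta R_1^2}{R^2}\right).$$

The average of $R_1^2$ over the components is at most $R^2$. Hence the error under $D$ is at least $(1-\eta)^2(1/2-\eta)\ge1/2-\epsilon$.

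Lemma 3.1 allows any phase, so the same argument applies to $\sin(\lambda|x|^2)$ and $g=0$. It gives $\mathbb E_Df_\lambda^2=1-\mathbb E_D\sin^2(\lambda|x|^2)\le1/2+\epsilon$. ∎

The two upper bounds use standard constructions.

*Proof of Theorem 1.1(a).* Let $L=3R/\sqrt\epsilon$. Let $q_1$ be a piecewise linear interpolant of $t^2$ on $[-L,L]$ with uniform error at most $\sqrt\epsilon/(3\lambda n)$. Let $q_2$ be a piecewise linear interpolant of $\cos(\lambda t)$ on $[0,L^2]$ with uniform error at most $\sqrt\epsilon/3$. Extend both continuously by constants. With equally spaced knots, each is a constant plus a sum of polynomially many ReLUs with polynomial weights. Moreover, $q_2$ is $\lambda$-Lipschitz and takes values in $[-1,1]$.

The three-layer network $N(x)=q_2\big(\sum_iq_1(x_i)\big)$ is within $2\sqrt\epsilon/3$ of $f_\lambda$ when $|x|\le L$. The complementary event has probability at most $\epsilon/9$. So the error is at most $4\epsilon/9+4\epsilon/9\le\epsilon$. ∎

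*Proof of Theorem 1.1(c).* By (4.1) with $\Lambda=\lambda R^2$, there is a polynomial of degree at most $d$, with $d+1\le24\lambda R^2/\epsilon$, whose error on $f_\lambda$ is at most $\epsilon$. For $\theta\in\mathbb R^{n-k}$ put

$$\ell_\theta(x)=x_k+\theta_1x_{k+1}+\dots+\theta_{n-k}x_n.$$

Every monomial of degree $j\le d$ in $x_k,\dots,x_n$ is a nonzero multiple of a coefficient of $\ell_\theta(x)^j$, viewed as a polynomial in $\theta$. By interpolation, it is a linear combination of the $\ell_\theta^j$ with $\theta\in\{0,\dots,d\}^{n-k}$. Hence every polynomial of degree at most $d$ is a sum, over these $(d+1)^{n-k}$ values of $\theta$, of functions of $(x_1,\dots,x_{k-1},\ell_\theta)$. ∎

*Proof of Corollary 1.2.* Let $R\ge1$ be polynomial in $n$ with $\mathbb E|x|^2\le R^2$.

For (i), take $\epsilon=1/100$, $\kappa=n^{-a}$ and $s=s_n(a)\ge2$. Put $H=\max\{1,(Rn/(c\epsilon\kappa))^8\}$ and $\lambda=(Hn)^2$, both polynomial in $n$. Then $\lambda^{s-1}H^{-s}\ge n^s$. By Theorem 1.1(a,b) and the triangle inequality, every $g\in\mathcal R_{n^s,1}$ has error at least $0.36$ on $N$.

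For (ii), let $F$ be the target, $L$ its Lipschitz constant, and $\epsilon$ an inverse polynomial. Choose a constant $a$ with $L^2n^{1-a}\le\epsilon$. Let $y$ be the coordinates of $x-\mathbb Ex$ along the top $s=s_n(a)=O(1)$ covariance eigenvectors. Setting the remaining coordinates to zero replaces $F$ by an $L$-Lipschitz function $G(y)\in[-1,1]$, with error at most $\epsilon$.

Restrict $G$ to the cube $[-R/\sqrt\epsilon,R/\sqrt\epsilon]^s$ and extend it periodically by reflection. This preserves the range and the Lipschitz constant, and changes its value with probability at most $\epsilon$. A Fejér mean of polynomial degree approximates the periodic function uniformly within $\sqrt\epsilon$. Since $s=O(1)$, this mean is a sum of polynomially many sinusoids with bounded amplitudes and polynomial frequencies. As in the proof of Theorem 1.1(a), each sinusoid can be approximated in $L^2(D_n)$ to any inverse polynomial accuracy by polynomially many ReLUs. The total error is $O(\epsilon)$. ∎

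## 5 Independent coordinates and the optimal Lipschitz constant

To prove Theorem 1.3 we repeat the dimension argument with cubes of constant side length in place of small balls. The next lemma is a bound of the same kind as the cube separation in [1]. We prove the form that we need.

**Lemma 5.1.** *Let $s\ge1$, $\beta\in\mathbb R$, and let $u$ be uniform on $[-1,1]^s$. Put $H(u)=\cos(\pi\sum_i|u_i|+\beta)$. Then $\mathbb EH^2=1/2$, and every $g\in\mathcal R_{m,1}$ satisfies*

$$\mathbb E(H-g)^2\ge\tfrac12-m(s+1)2^{-s}.$$

*Proof.* Write $u=\xi/2+v$, with $\xi$ uniform on $\{\pm1\}^s$ and $v$ independent and uniform on $[-1/2,1/2]^s$. Inner products in this proof are over $v$. The $2^s$ functions $e_\xi(v)=e^{i\pi\xi\cdot v}$ are orthonormal. Their span also has the real orthonormal basis

$$\Phi_S(v)=2^{s/2}\prod_{i\in S}\sin(\pi v_i)\prod_{i\notin S}\cos(\pi v_i),\qquad S\subseteq\{1,\dots,s\}.$$

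Let $P$ be the orthogonal projection onto this span.

For smooth $\sigma$, integrate by parts once in each variable in $S$. The boundary terms vanish because $\cos(\pm\pi/2)=0$, and we obtain

$$\big\langle\sigma(w\cdot v),\Phi_S\big\rangle=\Big(\prod_{i\in S}w_i\Big)\,\pi^{-|S|}\big\langle\sigma^{(|S|)}(w\cdot v),\Phi_\emptyset\big\rangle.$$

The last inner product depends on $S$ only through $|S|$. So $P[\sigma(w\cdot v)]$ lies in the span of the $s+1$ functions

$$\sum_{|S|=j}\Big(\prod_{i\in S}w_i\Big)\Phi_S,\qquad0\le j\le s.$$

The same holds for every admissible $\sigma$, since smooth functions are dense in $L^2$ of the law of $w\cdot v$.

The functions $g_\xi(v)=g(\xi/2+v)$ all use the same $m$ directions. Hence every $Pg_\xi$ lies in one subspace of the range of $P$, spanned by at most $m(s+1)$ real functions. Let $\Pi$ be the orthogonal projection onto that subspace.

On the other hand, $H_\xi(v):=H(\xi/2+v)$ is the real part of $e^{i(\beta+\pi s/2)}e_\xi$. It lies in the range of $P$, and it has squared norm $1/2$ because $e_\xi\perp e_{-\xi}$. Thus $\mathbb EH^2=1/2$, and

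$$\|H_\xi-g_\xi\|^2\ge\|H_\xi-Pg_\xi\|^2\ge\tfrac12-\|\Pi H_\xi\|^2\ge\tfrac12-\|\Pi e_\xi\|^2.$$

Finally, $\sum_\xi\|\Pi e_\xi\|^2=\operatorname{rank}\Pi\le m(s+1)$. Averaging over $\xi$ proves the lemma. ∎

*Proof of Theorem 1.3.* The Lipschitz bound follows from $|\tau'|=8$ almost everywhere.

Condition on $y$. The coordinates of $x$ are then independent, and each has a unimodal density $p\le1$, since a logconcave density on $\mathbb R$ with variance at least $1$ is bounded by $1$ [11, Lemma 5.5]. Divide the line into the intervals $I$ of length $1/4$ centered at the points of $\frac14\mathbb Z$. The total variation of $p$ is at most $2$, so

$$\sum_I\tfrac14\inf_Ip\ \ge\ 1-\tfrac14\sum_I\Big(\sup_Ip-\inf_Ip\Big)\ \ge\ \tfrac12.$$

Each coordinate can therefore be sampled by tossing a fair coin. On heads, we choose an interval $I$ from a suitable distribution and then a uniform point of $I$. On tails, we sample from the remaining part of the density.

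Condition on all the coins, the chosen intervals, and the coordinates that came up tails. Let $s$ be the number of heads. Each of those $s$ coordinates equals the center of its interval plus $u_i/8$, where the $u_i$ are independent and uniform on $[-1,1]$. For these coordinates $\tau(x_i)=|u_i|$. Thus $h$ becomes the function $H$ of Lemma 5.1 for some $\beta$, and $g$ remains a sum of $m$ ridge functions.

The conditional error is at least $1/2-m(n+1)2^{-s}$. This holds trivially when $s=0$, since the bound is then negative. As $s$ is binomial, $\mathbb E\,2^{-s}=(3/4)^n$, which proves the lower bound. The conditional mean of $h^2$ equals $1/2$ unless $s=0$, so $\mathbb Eh^2\le1/2+2^{-n}$.

For the last assertion, fix an error $\epsilon$. A logconcave variable with mean zero and unit variance satisfies $\Pr(|z_i|>t)\le e^{1-t}$ [11, Lemma 5.7]. So with probability at least $1-\epsilon/8$, all coordinates lie in an interval of length $O(\log(n/\epsilon))$. On this interval $\tau$ is computed exactly by $O(\log(n/\epsilon))$ ReLUs. A second hidden layer with $O(n/\sqrt\epsilon)$ units interpolates $\cos(\pi t)$ on $[0,n]$ within $\sqrt{\epsilon/2}$ and keeps the output in $[-1,1]$. The resulting error is at most $\epsilon$. ∎

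**Remark 5.2.** Under the standard Gaussian, truncating the Hermite expansion of an $L$-Lipschitz function at degree $d$ gives error at most $L^2/(d+1)$; see, e.g., [2]. Powers of linear forms span the polynomials, so the truncation is a sum of at most $\binom{n+d}{d}$ ridge functions. If $L=o(\sqrt n)$, then $e^{o(n)}$ units suffice for any fixed error. An $e^{\Omega(n)}$ lower bound that covers the Gaussian therefore requires Lipschitz constant $\Omega(\sqrt n)$.
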